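# Learning one moment at a time: A Bayesian model averaging approach to under-sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haimovici and Marsili describe a sample of $M$ observations by the most likely partition of its $S$ states into classes of equal probability. We study the full posterior of the same model, with a uniform prior on partitions and a fixed Dirichlet parameter. For every sample, the averaged relevance is within $\log\log(M+S)+O(1)$ of the averaged resolution, so their trade-off disappears to leading order. We then determine what the posterior learns as $S\to\infty$, when all $S$ states are known, their probabilities are $O(1/S)$ and $M=O(S)$. It crosses a sequence of thresholds at $M\asymp S/(\log S)^{1/j}$, $j=2,3,\ldots$. Each threshold constrains one more moment of the inferred distribution of probabilities, which between thresholds solves a maximum entropy problem. A limiting distribution with $N$ levels, all positive, is recovered exactly when $M\gg S/(\log S)^{1/(2N)}$. The Good–Turing estimates emerge along the way, and the entropy is estimated consistently for all sources in this setting if and only if $M\ge S/(\log S)^{o(1)}$.

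## 1. Introduction

Data on complex systems often contain fewer observations than the system has states. Such data cannot support one parameter for each state, so inference has to pool states together. When nothing is known about the states except how often they occur, the pooling itself must be inferred from the frequencies.

Ref. [1] formulates this as a problem of Bayesian model selection. A model is a partition of the states into classes of equal probability, and all partitions are equally likely *a priori*. The entropy of the classes of the most likely partition $\mathcal Q^*$ measures the *relevance* of the sample. Its trade-off with the *resolution*, the entropy of the states, underlies a theory of informative representations [2, 3]. A footnote in Ref. [1] observes that a fully Bayesian treatment would keep all partitions. We know of no analysis of that posterior.

This paper asks what an observer who keeps all partitions learns from the sample. We find that $\mathcal Q^*$ essentially returns the empirical frequencies, whereas the average reconstructs the distribution of the probabilities themselves, including those of unseen states. It does so one moment at a time. The $j$-th moment enters when there is, on average, about one state seen $j$ times per class.

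Averaging over pooling patterns is an old idea [4], and partition posteriors and their modes have been studied for Dirichlet process mixtures [5, 6]. Hierarchical priors are known to reproduce empirical Bayes rules [7]. The Good–Turing formula [8] has been related to Poisson–Dirichlet priors [9], and improved on by non-parametric maximum likelihood [10]. At the opposite extreme, Ref. [11] shows that a fixed Dirichlet prior dominates under-sampled data. Our main result gives the exact limit of the posterior throughout the range between dominance of the prior and consistency. The limits are entropy projections in the sense of Csiszár [12], and they can display a condensation of the kind studied in Ref. [13].

The next section recalls the model and describes $\mathcal Q^*$. Section 3 starts from a simple example and proves two properties of the average that need no assumption on how the sample was generated. Section 4 states the main theorem and Section 5 applies it to estimation. The longer proofs are in the appendices.

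## 2. The problem

Let $\hat s$ be a sample of $M$ observations of a state $s\in\{1,\ldots,S\}$. State $s$ occurs $k_s$ times, and $m_k$ states occur $k$ times. In Sections 2 and 3 the $S$ states may be either the observed ones, as in most of Ref. [1], or a larger known set.

A partition $\mathcal Q=(Q_1,\ldots,Q_N)$ has class sizes $n_q=|Q_q|$ and counts $K_q=\sum_{s\in Q_q}k_s$. The prior $\Pi$ draws $\mathcal Q$ uniformly among all set partitions. It then draws class weights $w_q$ from the symmetric Dirichlet law with a fixed parameter $a>0$, and sets $p_s=w_q/n_q$ for $s\in Q_q$. The evidence of a partition is

$$P\{\hat s|\mathcal Q\}=\frac{\Gamma(aN)}{\Gamma(M+aN)}\prod_q\frac{\Gamma(K_q+a)}{\Gamma(a)\,n_q^{K_q}}.\tag{1}$$

Given $\mathcal Q$ and $\hat s$, the weights are Dirichlet with parameters $K_q+a$. We write $\langle\,\cdot\,|\mathcal Q\rangle$ for this average, and $\langle\,\cdot\,\rangle$ for the posterior average over both $\mathcal Q$ and $w$. Relative entropy is denoted by $D(\cdot\|\cdot)$. Positive constants $c,C$ may change from line to line.

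### 2.1 Resolution and relevance

The resolution and the relevance of a model are

$$H[s]=-\sum_sp_s\log p_s,\qquad H[Q]=-\sum_qw_q\log w_q=H[s]-\sum_qw_q\log n_q.\tag{2}$$

The empirical resolution $\hat H[s]$ is the entropy of $\hat p_s=k_s/M$. We shall use Stirling's formula in the form

$$\log\Gamma(K+a)=K\log K-K+O(\log(K+2)),\qquad K=0,1,2,\ldots\tag{3}$$

### 2.2 The most likely partition

**Proposition 1.** *For every sample with $M\ge2$, any maximiser $\mathcal Q^*$ of Eq. (1) satisfies $\langle D(\hat p\|p)|\mathcal Q^*\rangle\le CM^{-1/2}\log M$, where $C$ depends only on $a$.*

*Proof.* The partition $\mathcal K$ into states of equal frequency has $N\le1+\sqrt{2M}$ classes. Eq. (3) and the bound $\Gamma(M+aN)/\Gamma(aN)\le M!\,e^{aN(1+\log M)}$ give

$$\log P\{\hat s|\mathcal Q^*\}\ge\log P\{\hat s|\mathcal K\}\ge-M\hat H[s]-C\sqrt M\log M.$$

A log-evidence is at most the posterior mean of the log-likelihood, since the difference is the relative entropy of the posterior from the prior. Here the log-likelihood is $-M\hat H[s]-MD(\hat p\|p)$. ∎

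By Pinsker's inequality, the model $\mathcal Q^*$ is within $M^{-1/4+o(1)}$ of $\hat p$ in mean total variation. It therefore gives vanishing probability to the unseen states. When $\log S=O(\log M)$, its estimate of the entropy is $\hat H[s]+o(1)$.

## 3. Model averaging

### 3.1 An illustrative case: no state is seen twice

Take $S=M\geq 2$ and $k_s=1$ for all $s$. The likelihood attains its maximum $M^{-M}$ only at the uniform distribution. So $\mathcal Q^*$ has a single class and zero relevance.

For $a=1$, a partition into two classes of sizes $n$ and $M-n$ has evidence

$$\frac{n!\,(M-n)!}{(M+1)!\,n^n(M-n)^{M-n}}\ge\frac{M^{-M}}{M+1}.$$

There are $2^{M-1}-1$ such partitions, so $\mathcal Q^*$ has exponentially small posterior probability. The penalty for an extra class is polynomial, but the number of ways to create one is exponential.

### 3.2 The general case

**Theorem 1.** *There is a constant $C$, depending only on $a$, such that every sample satisfies $\langle\max_qn_q\rangle\le C\log(M+S)$ and*

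$$\max\{\langle H[s]\rangle,\hat H[s]\}-\log\log(M+S)-C\le\langle H[Q]\rangle\le\langle H[s]\rangle.$$

*Proof.* Split a class with count $K$ and size $n$ into two non-empty parts. The log-sum inequality gives

$$K'\log(K'/n')+K''\log(K''/n'')\ge K\log(K/n).$$

By Eqs. (1) and (3), the split multiplies the evidence by at least $(M+S)^{-C}$. A partition with a class of size at least $n\ge2$ has at least $2^{n-1}-1$ such refinements. Each partition arises in this way from at most $S^2$ others. Hence

$$P\{\max_qn_q\ge n\,|\,\hat s\}\le\frac{S^2(M+S)^C}{2^{n-1}-1}.$$

This bounds $\langle\max_q n_q\rangle$. Eq. (2) and Jensen's inequality then give the comparison with $\langle H[s]\rangle$.

It remains to show that $\langle H[s]|\mathcal Q\rangle\ge\hat H[s]-C$. Put $t=aN/(M+aN)$. The mean $\bar p=\langle p|\mathcal Q\rangle$ is a mixture of the distributions $K_q/(n_qM)$ and $1/(n_qN)$ on the states, with weights $1-t$ and $t$. Their entropies are at least $\hat H[s]$ and $\log N$. Since $\hat H[s]\le\log M$, the entropy of $\bar p$ is at least

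$$\hat H[s]-t\log(M/N)\ge\hat H[s]-a.$$

This entropy exceeds $\langle H[s]|\mathcal Q\rangle$ by $\langle D(w\|\bar w)|\mathcal Q\rangle$, where $\bar w=\langle w|\mathcal Q\rangle$. That excess is at most $\sum_q\mathrm{Var}(w_q)/\bar w_q=(N-1)/(M+aN+1)\le1/a$. ∎

The sample of Section 3.1 thus has averaged relevance at least $\log M-\log\log M-C$. The fall of the relevance to zero at high resolution is a property of the mode of the posterior.

### 3.3 Learning the generative model

The classes are small, but the list of their probabilities is informative. Put $\lambda=M/S$ and $L=\log S$, and define the *spectrum* of $p$ as

$$G_p=\frac1S\sum_s\delta_{x_s},\qquad x_s=Sp_s.$$

This is a law on $[0,\infty)$ with mean one. A law $G$ predicts that a fraction

$$f_G(k)=\int e^{-\lambda x}\frac{(\lambda x)^k}{k!}\,dG(x)$$

of the states is seen $k$ times. We write $f_p$ for $f_{G_p}$. The observed fraction is $\hat f(k)=m_k/S$. Minimising $D(\hat f\|f_G)$ over all laws $G$ is the non-parametric maximum likelihood method of Kiefer and Wolfowitz [14].

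**Theorem 2.** *Fix $\Lambda$. For large $S$, every sample with $1\le M\le\Lambda S$ satisfies*

$$\langle D(\hat f\|f_p)\rangle\le\inf_GD(\hat f\|f_G)+C\,\frac{\log L}{L},$$

*where $C$ depends only on $a$ and $\Lambda$.*

The proof is in Appendix A. When $M$ is proportional to $S$, averaging over partitions therefore performs non-parametric maximum likelihood asymptotically. When $\lambda\to0$, the divergences themselves become small and the prior can compete with them.

## 4. Transitions in the under-sampling regime

From now on we let $S\to\infty$ under the following assumption.

**(A)** *All $S$ states, seen or not, are partitioned. The sample consists of $M$ independent draws from a source $p^*$, with $1\le M\le\Lambda S$. Moreover $Sp^*_s\le B$ for all $s$, and $G_{p^*}$ converges weakly to a law $G^*$. The constants $\Lambda$ and $B$ are fixed.*

Write $\mu_i(G)=\int x^i\,dG$ and $\mu_i^*=\mu_i(G^*)$, so that $\mu_1^*=1$. We say that the posterior *concentrates on* $G$ if, for every weak neighbourhood $U$ of $G$, $P\{G_p\in U|\hat s\}\to1$ in probability.

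### 4.1 The limit of the posterior

The relevant scales can be anticipated. A uniform random partition has about $S/L$ classes of size about $L$. Under the prior the spectrum is close to the gamma law

$$\gamma(dx)=\frac{a^a}{\Gamma(a)}x^{a-1}e^{-ax}dx,$$

and changing it costs a log-probability of order $S/L$. On the other hand, of order $S\lambda^j$ states are seen $j$ times, and their number measures $\mu_j^*$. The ratio of the two scales is

$$\tau_j=\lambda^jL=(M/S)^j\log S.$$

Let $d$ be the lowest degree of a non-zero polynomial that is non-negative on $[0,\infty)$ and vanishes on the support of $G^*$. If the support is infinite, $d=\infty$. Otherwise $d$ is twice the number of positive atoms, plus one if there is an atom at zero. In all cases $d\ge2$.

Define

$$\psi(u,v)=u-v+v\log(v/u).$$

This function is homogeneous of degree one and convex in $u$. It vanishes only at $u=v$, and $0\le\psi(u,v)\le(u-v)^2/u$.

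Take an integer $2\le j\le d$ and $0<\tau\le\infty$, with $\tau<\infty$ if $j=d$. Let $G_{j,\tau}$ be the law on $[0,\infty)$ that minimises

$$F(G)=D(G\|\gamma)+\frac{\tau}{j!}\,\psi\big(\max\{\mu_j(G),\mu_j^*\},\,\mu_j^*\big)\tag{4}$$

subject to $\mu_i(G)=\mu_i^*$ for $1\le i<j$. For $\tau=\infty$, the second term stands for the constraint $\mu_j(G)\le\mu_j^*$. Appendix C shows that the minimiser exists, is unique and has a density.

**Theorem 3.** *Assume (A).*

*(i) If $\tau_2\to0$, the posterior concentrates on $\gamma$.*

*(ii) If $\tau_j\to\tau$ and $\tau_{j+1}\to0$, with $j$ and $\tau$ as above, it concentrates on $G_{j,\tau}$.*

*(iii) If $d<\infty$ and $\tau_d\to\infty$, or if $\tau_j\to\infty$ for every $j$, it concentrates on $G^*$.*

The proof is in Appendices B and C. The cases are exhaustive up to subsequences. Indeed, we can make every $\tau_j$ converge in $[0,\infty]$. If some limit is finite, then $\lambda\to0$ and only finitely many limits are non-zero. The last non-zero limit, if any, selects the case.

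### 4.2 Special cases

*Between thresholds.* Let $a=1$ and $M\sim S/(\log S)^\beta$, with $1/(j+1)<\beta<1/j$ and $2\le j<d$. The limit is then the law of maximal differential entropy that has the first $j-1$ moments of the source and whose $j$-th moment does not exceed that of the source. It is the same for all $\beta$ in this interval.

*Sources with finitely many classes.* Suppose that $G^*$ has $N$ atoms, all positive, so that $d=2N$. The limits in (i) and (ii) have densities. Hence the posterior concentrates on $G^*$ if and only if

$$\frac{M}{S}\,(\log S)^{1/(2N)}\to\infty.$$

In particular, the spectrum of a uniform source is recovered exactly when $M\gg S/\sqrt{\log S}$.

*Condensation.* The last moment enters Eq. (4) from one side only. If $\mu_2^*>1+1/a=\mu_2(\gamma)$, then $G_{2,\tau}=\gamma$ for every $\tau$, and the first threshold leaves the bulk of the spectrum unchanged. The posterior accounts for the extra coincidences with a vanishing fraction of unusually probable states.

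## 5. Application to probabilities and entropy

The following two results are proved in Appendix D. The first gives a sufficient sample size for the Good–Turing formula at each frequency.

**Corollary 1.** *Assume (A) and fix $k\ge0$. Suppose that $k<d$ and $\tau_{k+1}\to\infty$, or that $\tau_{k+1}/\log L\to\infty$. Then, in probability, the states with $k_s=k$ satisfy*

$$\langle p_s\rangle=(1+o(1))\,\frac{(k+1)\,m_{k+1}}{M\,m_k}.$$

**Corollary 2.** *Assume (A). In cases (ii) and (iii) of Theorem 3, let $G$ be the law on which the posterior concentrates. Then, in probability,*

$$\log S-\langle H[s]\rangle\to\int x\log x\,dG(x).\tag{5}$$

*For a given sequence $M=O(S)$, the error of $\langle H[s]\rangle$ as an estimate of the entropy of $p^*$ tends to zero in probability for all sources satisfying (A) if and only if $M\ge S/(\log S)^{o(1)}$.*

For example, take $M\sim S/\log\log S$. The averaged estimate is consistent, although almost all states are unseen. By Proposition 1, the estimate based on $\mathcal Q^*$ is at most $\log M+o(1)$, so its error diverges. The average is not an optimal estimator, however, since purpose-built methods need only $M\gg S/\log S$ [15].

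## 6. Conclusion

The mode and the average of the posterior over partitions describe a sample in different ways. The mode compresses the empirical frequencies. The average uses classes of at most logarithmic size, so their entropy says little beyond the resolution. What it learns is contained in the spectrum, and Theorem 3 identifies the sample size at which each moment of the spectrum starts to count.

The thresholds are separated only by powers of $\log S$, so we expect them to appear as broad crossovers at practical sizes. Theorem 3 also requires a known set of states and probabilities of order at most $1/S$, which excludes Zipf's law. Finding its analogue for such broad distributions, and for priors that favour larger classes, remains open.

## Appendix A. Random partitions and the likelihood of the multiplicities

**Random partitions.** Define $\ell$ by $\ell e^\ell=S$, so that $\ell\sim L$ and $e^\ell\sim S/L$. Let $Y_n$, $n\ge1$, be independent Poisson variables with means $\ell^n/n!$. The numbers of classes of each size in a uniform partition are distributed as $(Y_n)$ conditioned on $\sum_nnY_n=S$ [16]. By the asymptotics of the Bell numbers [17], the conditioning event has probability $(1+o(1))(2\pi S\ell)^{-1/2}$.

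Call the list of class sizes the *shape* of the partition. For large $S$, the prior probability of a shape is thus between $1$ and $S$ times its probability under the unconditioned $Y_n$. Below, $\nu$ denotes a Poisson variable with mean $\ell$.

**The likelihood.** Given $p$, let $\kappa_s$ be independent Poisson variables with means $\theta_s=Mp_s$. Denote their laws by $P_s$ and their joint law by $\mathbb P_p$. Write $\kappa\sim k$ if $(\kappa_s)$ is a rearrangement of $(k_s)$, and put

$$W(p)=\mathbb P_p\{\kappa\sim k\}=\frac{e^{-M}M^M}{\prod_sk_s!}\sum_{\kappa\sim k}\prod_sp_s^{\kappa_s},\qquad Z=\int W\,d\Pi.$$

The function $W$ is the profile likelihood of Ref. [18]. The prior is invariant under relabelling of the states. Hence, for any event $E$ invariant under simultaneous relabelling of $p$ and $k$,

$$P\{(p,k)\in E\,|\,\hat s\}=\frac1Z\int\mathbb P_p\{(p,\kappa)\in E,\ \kappa\sim k\}\,d\Pi(p).\tag{A.1}$$

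In particular, symmetric functions of $p$ can be averaged with the measure $W\,d\Pi/Z$. As is usual in proofs of posterior consistency [19], we bound $Z$ from below and the numerator from above.

At most $1+\sqrt{2M}$ of the $m_k$ are non-zero. So, for $M\le\Lambda S$, Stirling's formula gives

$$\Omega:=\frac{S!}{S^S}\prod_{k\ge0}\frac{m_k^{m_k}}{m_k!}\ge e^{-C\sqrt S\,L}.\tag{A.2}$$

**Proof of Theorem 2.** We first show that every distribution $p'$ satisfies

$$Z\ge e^{-CS(\log L)/L}\,W(p').\tag{A.3}$$

Let $n=\lfloor\ell\rfloor$. Consider the shape with $r$ singletons and $J$ classes of size $n$, where $\sqrt S\le r<\sqrt S+n$ and $r+Jn=S$. Since $\ell^n/n!\ge ce^\ell/\sqrt\ell$ and $J\le2e^\ell$, its probability is at least

$$e^{-e^\ell}\,\frac{\ell^r}{r!}\,\frac{(\ell^n/n!)^J}{J!}\ge e^{-CS(\log L)/L}.$$

Sort $p'$ in decreasing order. Match the singletons with its first $r$ entries, and the other classes with successive groups of $n$ entries. Let $u_q$ be $(1-2/L)\,n_q$ times the largest entry matched with class $q$. The maximum of each group is at most the mean of the preceding group, and for the first group it is at most $1/r$. Therefore

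$$\eta:=1-\sum_qu_q\ge1-(1-2/L)(1+n/r)\ge1/L.$$

The event that $w_q\ge u_q$ for all $q$ has Dirichlet probability at least $e^{-CN\log L}$, where $N=r+J=O(S/L)$. For $a\ge1$, the substitution $w=u+\eta y$ gives the lower bound $\eta^{aN}$. For $a<1$, the event has probability $\eta^{N-1}$ under the uniform law on the simplex. The Dirichlet density relative to that law is smallest at the centre, where it is at least $e^{-CN}$.

On this event a rearrangement of $p$ dominates $(1-2/L)p'$. Hence $W(p)\ge(1-2/L)^MW(p')$, which proves Eq. (A.3).

Next, $S$ independent draws from $f_G$ have multiplicities $(m_k)$ with probability $\Omega e^{-SD(\hat f\|f_G)}$. This probability is an average over vectors of Poisson means. Rescaling such a vector to have total $M$ can only increase its contribution, because the total $T$ enters through the factor $e^{-T}T^M$. Thus

$$\max_{p'}W(p')\ge\Omega\, e^{-SD(\hat f\|f_G)}.$$

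Conversely, let $\rho=\hat f/f_p$. On the event $\kappa\sim k$ we have $\prod_s\rho(\kappa_s)=e^{SD(\hat f\|f_p)}$. The mean of this product under $\mathbb P_p$ is at most $(\sum_kf_p(k)\rho(k))^S=1$, by the arithmetic–geometric mean inequality. Hence $W(p)\le e^{-SD(\hat f\|f_p)}$, and

$$\log Z\le\langle\log W\rangle\le-S\langle D(\hat f\|f_p)\rangle.$$

The last two displays, together with Eqs. (A.2) and (A.3), prove the theorem. ∎

## Appendix B. Bounds on the prior and on the evidence

**Typical samples.** Put $b_k=\lambda^k/k!$ and $f^*=f_{p^*}$, so that $e^{-\lambda B}b_k\le f^*(k)\le B^kb_k$. With probability tending to one,

$$\sum_{k\ge1}\frac{(\hat f(k)-f^*(k))^2}{b_k}\le S^{-1/5},\qquad W(p^*)\ge e^{-S^{2/3}}.\tag{B.1}$$

It suffices to show that, for independent Poisson counts, these bounds fail with probability $o(S^{-1/2})$. Indeed, conditioning the total to be $M$ costs a factor $O(\sqrt M)$.

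Let $k_0=3L/\log L$. Some count exceeds $k_0$ with probability at most $S^{-2+o(1)}$. If none does, the terms with $k>k_0$ add up to at most $S^{-3+o(1)}$. The sum of the other terms has mean at most $\sum_{k\le k_0}B^k/S=S^{-1+o(1)}$, and Markov's inequality applies. The second bound follows, as in Ref. [20], because only $e^{O(\sqrt M)}$ sequences $(m_k)$ have total count $M$.

From now on we fix any sequence of samples satisfying Eq. (B.1). If $\lambda\ge1/L$, Cauchy–Schwarz gives, for each fixed $i\ge1$,

$$\hat f(i)\sim f^*(i)\asymp\lambda^i,\qquad\hat f([i,\infty))\asymp\lambda^i,\qquad\sum_sk_s(k_s-1)=O(S\lambda^2).\tag{B.2}$$

For a set $A$ of integers, the number of states with $\kappa_s\in A$ is a sum of independent indicators. Chernoff's bound therefore gives

$$W(p)\le\exp\{-S\,\psi(f_p(A),\hat f(A))\}.\tag{B.3}$$

Write $I(G)=D(G\|\gamma)$. This function has weakly compact sublevel sets, and it is strictly convex where finite.

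**Lemma 1.** *For every weakly closed set $\mathcal F$ of laws,*

$$\limsup\frac LS\log\Pi\{G_p\in\mathcal F\}\le-\inf_{\mathcal F}I.$$

*Proof.* Call a size $n$ atypical if $|n/\ell-1|>\epsilon$, and let $X=\sum_{n\text{ atypical}}(1+n/\ell)Y_n$. For every fixed $t>0$, Cauchy–Schwarz gives

$$\log\mathbb E\,e^{tX}\le e^\ell\,\mathbb E\big[e^{t(1+\nu/\ell)};\,|\nu/\ell-1|>\epsilon\big]=o(e^\ell).$$

So the event $X>\epsilon e^\ell$ has probability smaller than $e^{-CS/L}$ for every $C$, and may be discarded. In the remaining partitions there are at most $\epsilon e^\ell$ atypical classes, and they contain at most $\epsilon S$ states. Consequently $N=(1+O(\epsilon))e^\ell$.

Represent the weights as $w_q=\xi_q/(N\bar\xi)$, where the $\xi_q$ are independent with law $\gamma$ and $\bar\xi$ is their average. Since $\bar\xi$ is independent of $w$, we may impose $|\bar\xi-1|\le\epsilon$ at the cost of a factor 2.

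Typical classes then have $x_s=(1+O(\epsilon))\xi_q$ and $n_q/S=(1+O(\epsilon))/N$. Thus $G_p$ is within $O(\epsilon)$ of the empirical law of the $\xi_q$ in the bounded Lipschitz metric. By Sanov's theorem [21], this empirical law falls in a closed set $\mathcal F'$ with probability at most $\exp\{-N\inf_{\mathcal F'}I+o(N)\}$. Apply this to the closed $O(\epsilon)$-neighbourhood of $\mathcal F$. Then let $\epsilon\to0$, using the compactness of the sublevel sets of $I$. ∎

Call a probability density *regular* if it is bounded and has compact support in $(0,\infty)$.

**Lemma 2.** *Let $\lambda\to0$ and $j\ge2$. If $g$ is regular and $\mu_i(g)=\mu_i^*$ for $1\le i<j$, then*

$$-\log Z\le\frac SL\big[I(g)+o(1)\big]+Sb_j\big[\psi(\mu_j(g),\mu_j^*)+o(1)\big].$$

*Proof. Step 1: the shape.* Take $\lfloor\ell^n/n!\rfloor$ classes of each size $n\in[\ell/2,2\ell]$, and put the remaining $r$ states in one more class. Since $n\ell^n/n!=S\,\mathbb P\{\nu=n-1\}$, we have $2\ell<r\le S^{1-c}$ and $N=e^\ell(1+O(S^{-c}))$. The same identity shows that, outside the last class, the average of $|n_q/\ell-1|$ over states is $O(L^{-1/2})$.

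Each of the $O(L)$ variables $Y_n$ with $n\in[\ell/2,2\ell]$ is required to equal its mode, which has probability at least $1/S$. The other sizes contribute a factor at least $\exp(-S^{1-c}-r\log r)$. The shape therefore has probability $e^{-o(S/L)}$.

*Step 2: the weights.* The matrix $(\mu_{i+i'}(g))_{0\le i,i'<j}$ is invertible. So there are polynomials $R_S$ of degree less than $j$, with coefficients tending to zero, such that $g_S=g(1+R_S)$ has the same moments of orders $0,\ldots,j-1$ as $G_{p^*}$. For large $S$, $g_S$ is a density.

Draw the $\xi_q$ from $g_S$ instead of $\gamma$. We have $x_s=S\xi_q/(Nn_q\bar\xi)$. By Step 1 and Chebyshev's inequality, with probability tending to one,

$$\max_sx_s\le C,\qquad|\mu_i(G_p)-\mu_i(g_S)|\le CL^{-1/2}\quad(i\le j).\tag{B.4}$$

Likewise $\sum_q\log(g_S/\gamma)(\xi_q)=N[I(g)+o(1)]$ with probability tending to one. Changing measure back to $\gamma$, the prior probability of Eq. (B.4) is at least $\exp\{-(S/L)[I(g)+o(1)]\}$. It remains to bound $W(p)$ uniformly over such $p$.

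*Step 3: the predicted multiplicities.* Write $f=f_p$. Then $e^{-\lambda C}b_k\le f(k)\le C^kb_k$. For $1\le k<j$, expanding $e^{-\lambda x}$ and using Eq. (B.4) gives

$$f(k)-f^*(k)=O(\lambda^kL^{-1/2}+\lambda^j).$$

Also $\sum_{k>j}(f(k)-f^*(k))^2/b_k=O(\lambda^{j+1})$. Together with Eq. (B.1), these bounds yield

$$\sum_{k\ge1,\,k\ne j}\frac{(\hat f(k)-f(k))^2}{f(k)}=o(L^{-1}+\lambda^j),\qquad\chi^2:=\sum_{k\ge1}\frac{(\hat f(k)-f(k))^2}{f(k)}=O(L^{-1}+\lambda^j).$$

If $\lambda\ge1/L$, then $f(j)/b_j\to\mu_j(g)$ and $\hat f(j)/b_j\to\mu_j^*$. If $\lambda<1/L$, the term $k=j$ of $\chi^2$ is itself $o(1/L)$. In both cases,

$$\sum_{k\ge1}\psi(f(k),\hat f(k))\le b_j\,\psi(\mu_j(g),\mu_j^*)+o(L^{-1}+\lambda^j).\tag{B.5}$$

*Step 4: the likelihood.* Define $\pi_s(k)=P_s(k)\hat f(k)/f(k)$ for $k\ge1$, and fix $\pi_s(0)$ by normalisation. By Cauchy–Schwarz,

$$(\pi_s(0)-P_s(0))^2\le\chi^2\sum_{k\ge1}\frac{P_s(k)^2}{f(k)}=O(\lambda\chi^2).$$

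Thus each $\pi_s$ is a probability distribution for large $S$. Moreover $\sum_s\pi_s(k)=m_k$ for all $k\ge0$, and

$$\sum_sD(\pi_s\|P_s)=S\sum_{k\ge1}\psi(f(k),\hat f(k))+O(S\lambda\chi^2).\tag{B.6}$$

We now use a lower bound on permanents, as done for profile likelihoods in Ref. [22]. For a positive $S\times S$ matrix $A$ and a doubly stochastic matrix $\Delta$,

$$\operatorname{per}A\ge\frac{S!}{S^S}\exp\sum_{s,t}\Delta_{st}\log\frac{A_{st}}{\Delta_{st}}.$$

Indeed, both sides scale in the same way when a row or column of $A$ is multiplied by a constant. By Sinkhorn's theorem [23], such scalings can make $A$ doubly stochastic. The exponent is then non-positive, and $\operatorname{per}A\ge S!/S^S$ by the Egorychev–Falikman theorem [24].

Take $A_{st}=P_s(k_t)$ and $\Delta_{st}=\pi_s(k_t)/m_{k_t}$. Since $W(p)=\operatorname{per}A/\prod_km_k!$, we obtain

$$W(p)\ge\Omega\exp\Big\{-\sum_sD(\pi_s\|P_s)\Big\}.$$

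Eqs. (A.2), (B.5) and (B.6) complete the proof. ∎

The next lemma turns approximate matching of moments into exact matching.

**Lemma 3.** *Let $2\le j\le d$. There are regular densities $g$ with $\mu_i(g)=\mu_i^*$ for $1\le i<j$. Moreover, let $\Psi$ be a finite, non-negative convex function on regular densities, and let $g_n$ be regular with $\mu_i(g_n)\to\mu_i^*$ for $1\le i<j$. Then the infimum of $\Psi$ over the exactly matching $g$ is at most $\liminf\Psi(g_n)$.*

*Proof.* The vectors $(\mu_1,\ldots,\mu_{j-1})$ of regular densities form a convex set. Suppose that $\mu^*$ is not in its interior. A separating hyperplane then gives a non-zero polynomial $\sum_{1\le i<j}c_i(x^i-\mu_i^*)$ that is non-negative on $[0,\infty)$. Its integral against $G^*$ is zero, so it vanishes on the support of $G^*$. This contradicts $j\le d$.

The infimum of $\Psi$ at given moments is a finite convex function on this set. It is therefore continuous at the interior point $\mu^*$. ∎

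**Lemma 4.** *Let $j\ge1$. Suppose that $\tau_j/\log L\to\infty$, or that $j\le d$ and $\tau_j\to\infty$. Then $-\log Z=o(S\lambda^j)$. For every $\epsilon>0$, outside an event of posterior probability at most $e^{-cS\lambda^j}$,*

$$|f_p(A)/\hat f(A)-1|\le\epsilon\qquad\text{for }A=\{1\},\ldots,\{j\}\text{ and }A=[j,\infty).\tag{B.7}$$

*Proof.* Under the first hypothesis, use Eq. (A.3) with $p'=p^*$, and Eq. (B.1).

Under the second, we may assume $\lambda\to0$, since the first hypothesis covers subsequences on which $\lambda$ stays away from zero. For $j\ge2$, apply Lemma 3 to $\Psi(g)=\psi(\mu_j(g),\mu_j^*)$ and to regular smoothings of $G^*$. This gives matching densities with arbitrarily small $\Psi$, and Lemma 2 proves the claim. For $j=1$, Lemmas 2 and 3 at order two give $-\log Z=O(S/L+S\lambda^2)=o(S\lambda)$.

If Eq. (B.7) fails, then $W(p)\le e^{-cS\lambda^j}$ by Eqs. (B.2) and (B.3). Dividing by $Z$ gives the last assertion. ∎

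## Appendix C. Proof of Theorem 3

All spectra lie in the weakly compact set of laws with mean at most one. Put

$$v_i(p)=f_p(i)/b_i=\int x^ie^{-\lambda x}\,dG_p.$$

Suppose that $\lambda\to0$, $G_p\to G$, and $v_i(p)\to v_i<\infty$ for $i\le j$. The measures $e^{-\lambda x}G_p$ then converge weakly to $G$ and have bounded $j$-th moments. Uniform integrability and Fatou's lemma give

$$\mu_i(G)=v_i\quad(i<j),\qquad\mu_j(G)\le v_j.\tag{C.1}$$

**Case (i).** Lemma 3, applied to truncations of $\gamma$, gives regular densities of mean one with arbitrarily small $I$. Lemma 2 with $j=2$ then gives $-\log Z=o(S/L)$. The claim follows from $W\le1$ and Lemma 1.

**Case (ii).** Here $\lambda\to0$, and $\tau_i\to\infty$ for $i<j$. Write $F=I+V$, where $V$ is the second term of Eq. (4) if the constraints hold, and $V=\infty$ otherwise.

*The minimiser.* By Lemma 3, used at order $j+1$ when $\tau=\infty$, $F$ is finite somewhere. The moment $\mu_j$ is bounded on sublevel sets of $F$, so the equality constraints pass to weak limits in these sets. As $I$ and $\mu_j$ are lower semicontinuous, the sublevel sets are compact. Strict convexity gives a unique minimiser $\bar G=G_{j,\tau}$. It has a density because $I(\bar G)<\infty$.

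*The denominator.* Let $v=\max\{\mu_j(\bar G),\mu_j^*\}$. Condition $\bar G$ on the set where $1/n\le x\le n$ and its density is at most $n$. Then mix in the uniform law on $[n,n+1]$ with weight $(v-\mu_j(\bar G))n^{-j}$. That uniform law has $I=O(n)$, and $j\ge2$. So the resulting regular densities satisfy

$$\mu_i(g_n)\to\mu_i^*\quad(i<j),\qquad\mu_j(g_n)\to v,\qquad\limsup I(g_n)\le I(\bar G).$$

If $\tau<\infty$, apply Lemma 3 to $\Psi=I+(\tau/j!)\,\psi(\mu_j,\mu_j^*)$, and then Lemma 2. If $\tau=\infty$, then $v=\mu_j^*$. In that case apply both lemmas at order $j+1$ with $\Psi=I$, noting that $Sb_{j+1}=o(S/L)$. Either way,

$$-\log Z\le\frac SL\big[F(\bar G)+o(1)\big].\tag{C.2}$$

*The numerator.* We claim that, whenever $G_p\to G$ along a subsequence,

$$\liminf\Big[-\frac LS\log W(p)\Big]\ge V(G).\tag{C.3}$$

We may pass to a further subsequence on which the bracket has a finite limit. By Eqs. (B.2) and (B.3), for each $1\le i\le j$ the bracket is at least

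$$\frac{\tau_i}{i!}\,\psi\big(v_i(p),\,\mu_i^*+o(1)\big).$$

Hence $v_i(p)\to\mu_i^*$ for $i<j$, and $v_j(p)$ is bounded. We may assume that $v_j(p)\to v_j$, where necessarily $v_j=\mu_j^*$ if $\tau=\infty$. By Eq. (C.1), $G$ satisfies the constraints and $\mu_j(G)\le v_j$. Since $\psi(u,\mu_j^*)$ increases for $u\ge\mu_j^*$, Eq. (C.3) follows.

Now take $G\ne\bar G$, so that $I(G)+V(G)>F(\bar G)$. By Lemma 1, Eq. (C.3) and the lower semicontinuity of $I$, a sufficiently small closed ball $\mathcal B$ around $G$ satisfies

$$\limsup\frac LS\log\int_{G_p\in\mathcal B}W\,d\Pi<-F(\bar G).$$

By compactness, finitely many such balls cover all spectra outside a given open neighbourhood of $\bar G$. Comparison with Eq. (C.2) proves concentration.

**Case (iii).** Suppose that concentration fails along a subsequence on which $\lambda\to\lambda_0$. By Lemma 4 and compactness, we can choose $p$ along a further subsequence with $G_p\to G\ne G^*$ and $v_i(p)-v_i(p^*)\to0$. The latter holds for all $i\le d$ if $\tau_d\to\infty$. By a diagonal argument, it holds for all $i$ if every $\tau_j\to\infty$, because then $\tau_j=\sqrt{L\tau_{2j}}\gg\log L$.

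If $\lambda_0>0$, every $\tau_j$ diverges, and $G$ and $G^*$ define the same Poisson mixture. Its generating function shows that their Laplace transforms agree on an interval. So $G=G^*$.

If $\lambda_0=0$ and every $\tau_j$ diverges, Eq. (C.1) shows that all moments of $G$ and $G^*$ agree. Since $G^*$ has compact support, again $G=G^*$.

Finally, let $\lambda_0=0$ and $\tau_d\to\infty$. Let $R$ be the monic polynomial in the definition of $d$. Eq. (C.1) gives $\int R\,dG\le\int R\,dG^*=0$, so $G$ is supported on the zeros of $R$. There are at most $d$ zeros, and the moments of orders $0,\ldots,d-1$ determine their weights. Hence $G=G^*$, a contradiction in every case. ∎

## Appendix D. Proofs of the corollaries

**Corollary 1.** Put $j=k+1$ and $X=\sum_s\theta_s\mathbf 1\{\kappa_s=k\}$. Under $\mathbb P_p$, its mean is $jSf_p(j)$. For $|t|\le1/2$,

$$\log\mathbb E_p\,e^{tX}\le\sum_sP_s(k)(e^{t\theta_s}-1)\le t\,\mathbb E_pX+t^2\sum_s\frac{\theta_s^{k+2}e^{-\theta_s/2}}{k!}.$$

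Each term of the last sum is at most $C\min\{1,\theta_s\}^j\le C'P_s([j,\infty))$. If $p$ satisfies Eq. (B.7), the sum is therefore $O(S\lambda^j)$, and

$$\mathbb P_p\{|X-\mathbb E_pX|>\epsilon S\lambda^j\}\le2e^{-cS\lambda^j}.$$

By Eq. (A.1) and Lemma 4, outside an event of posterior probability $e^{-c'S\lambda^j}$,

$$M\sum_{s:\,k_s=k}p_s=j\,m_j+O(\epsilon S\lambda^j).$$

The left side never exceeds $M$, and $S\lambda^j\ge S/L$ for large $S$. So the same estimate holds for its posterior mean. Finally, $m_j\asymp S\lambda^j$, $\epsilon$ is arbitrary, and by symmetry the $m_k$ states have equal posterior means. ∎

**Corollary 2.** We have $\log S-H[s]=\int x\log x\,dG_p$. By Theorem 3, Eq. (5) follows once we show that

$$\lim_{T\to\infty}\limsup_{S\to\infty}\Big\langle\int_{x>T}x\log x\,dG_p\Big\rangle=0.\tag{D.1}$$

We have $K_q^2/n_q\le\sum_{s\in Q_q}k_s^2$, and $\sum_sk_s^2=O(M)$ by Eq. (B.2). The Dirichlet second moments thus give, for every partition,

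$$\langle\mu_2(G_p)|\mathcal Q\rangle\le S\sum_q\frac{(K_q+a+1)^2}{n_q(M+aN)^2}\le CS\,\frac{M+N}{(M+aN)^2}\le\frac C\lambda.\tag{D.2}$$

This proves Eq. (D.1) when $\lambda$ stays away from zero. So let $\lambda\to0$.

In cases (ii) and (iii), $\tau_2$ stays away from zero, and $-\log Z=O(S\lambda^2)$ by Eq. (C.2) or Lemma 4. We may discard all $p$ with $W(p)\le e^{-C_0S\lambda^2}$, for a large constant $C_0$. Indeed, they have posterior probability at most $e^{-cS/L}$, while the integral in Eq. (D.1) is at most $L$.

For the remaining $p$, Eq. (B.3) gives $f_p([2,\infty))\le C\lambda^2$. Hence $\sum_s\min\{1,\theta_s\}^2\le CS\lambda^2$. It follows that $\int_{x\le1/\lambda}x^2\,dG_p\le C$, and that the set $\mathcal T=\{s:\theta_s>1\}$ has $O(S\lambda^2)$ elements. If $\kappa\sim k$, then

$$\sum_{s\in\mathcal T}\kappa_s\le|\mathcal T|+\sum_sk_s(k_s-1)=O(S\lambda^2).$$

The left side is Poisson with mean $\sum_{\mathcal T}\theta_s$. The lower bound on $W(p)$ therefore forces this mean to be $O(S\lambda^2)$ as well. Equivalently, $\int_{x>1/\lambda}x\,dG_p\le C\lambda$.

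For $x>1/\lambda$ we use $\log x\le\log(1/\lambda)+\sqrt{\lambda x}$ and Cauchy–Schwarz. For $T\ge e$, this gives

$$\int_{x>T}x\log x\,dG_p\le C\,\frac{\log T}{T}+C\lambda\log\frac1\lambda+C\lambda\sqrt{\mu_2(G_p)}.$$

By Eq. (D.2), the last term has posterior mean $O(\sqrt\lambda)$. This proves Eq. (D.1), and hence Eq. (5).

The condition $M\ge S/(\log S)^{o(1)}$ says exactly that every $\tau_j\to\infty$. Its sufficiency follows from case (iii) and Eq. (5). If it fails, then along a subsequence one of two things happens.

The first possibility is $\tau_2\to0$. Take the uniform source. By case (i) and lower semicontinuity, the limiting error is at least $\int x\log x\,d\gamma>0$.

The second is that $\tau_j\to\tau\in(0,\infty]$ and $\tau_{j+1}\to0$ for some $j\ge2$. Let $\phi$ be the component of $x\log x$ orthogonal in $L^2[0,2]$ to all polynomials of degree at most $j$. It is bounded and non-zero. For small $\epsilon>0$, the densities $(1\pm\epsilon\phi)/2$ on $[0,2]$ have mean one and the same first $j$ moments, but different integrals of $x\log x$. Their normalised quantiles define two sources that satisfy (A) with $d=\infty$. Both have the same $G_{j,\tau}$, so by Eq. (5) the estimate is inconsistent for at least one of them. ∎
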